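# A NECESSARY AND SUFFICIENT CONDITION FOR THE GENERALIZED JACOBIAN FORMULA OF STRONGLY MONOTONE IMPLICIT COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a degenerate solution of a finite-dimensional implicit complementarity problem with $C^1$ data, every splitting of the set $L$ of biactive indices yields a candidate for an element of Clarke's generalized Jacobian of the solution map. Kočvara and Outrata gave a sufficient condition for the candidate to be correct. Under a pointwise strong monotonicity assumption, weaker than theirs, we give a necessary and sufficient one. We determine exactly when first derivatives decide the question, and we describe the whole generalized Jacobian for $C^2$ data with generic second derivatives. If the gradients of the active functions have rank deficiency $\kappa$, then at least $2^{|L|-\kappa}$ splittings are correct, and every splitting can be made correct by moving at most $\kappa$ indices. Both bounds are sharp for $\kappa<|L|$. For rational affine data, correctness is decidable in polynomial time. It becomes NP-hard for strongly regular problems that violate monotonicity by an arbitrarily small fixed amount.

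**AMS subject classification.** 49J52, 90C31, 90C33, 90C60

**Key Words.** Implicit complementarity problems, generalized Jacobian, adjoint equation, P-matrices, computational complexity.

## Introduction

To optimize a system governed by an implicit complementarity problem (ICP) with a bundle method, one needs elements of the generalized Jacobian $\partial S(x_0)$ of its solution map $S$. Kočvara and Outrata ([12, Thm. 2.1]) split the biactive indices into two classes and differentiate the resulting smooth equation. They prove that the matrix obtained belongs to $\partial S(x_0)$ if, in some direction, all biactive slacks have positive directional derivatives. Such a direction need not exist, and their theorem then gives no information.

Later work has mainly provided further sufficient conditions. Algebraic ones can be found in [15]. For piecewise smooth maps, the generalized Jacobian is the convex hull of the Jacobians of the essentially active pieces ([18]), and it contains the Jacobians of the directional derivative ([16]). Lexicographic differentiation ([14, 11, 19]) always finds one of the latter. Under a full-rank condition all splittings are correct; cf. [8] for nonlinear programs. Other authors accept an arbitrary splitting and work with a larger derivative and a weaker notion of stationarity ([4, 10]). None of these results shows that the matrix of an inactive piece must lie outside the convex hull of the active ones.

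We prove that it must under the monotonicity assumed in [12], and that it need not under strong regularity alone. The first fact turns [12, Thm. 2.1] into an equivalence. We also extend the full-rank result to every rank. To our knowledge, the necessity statements, the second-order description, the two rank bounds and the hardness theorem are new. The sufficiency of the first-order test below also follows from [16].

Section 1 states the assumptions and reduces the ICP to a normal form. Section 2 contains the exact criterion, its first- and second-order versions and the rank bounds. Section 3 treats the cost of testing and finding a splitting.

## 1 Problem formulation and preliminaries

Superscripts denote components of vectors and rows of matrices, and an index set in a subscript selects several of them. Gradients are rows. The symbols $\nabla_1,\nabla_2$ denote partial Jacobians, taken at the reference point unless stated otherwise. Vector inequalities, including strict ones, hold componentwise. Further, $e_i$ is a unit vector, $\mathbf 1$ is a vector of ones, and $t^\pm=\max\{\pm t,0\}$. Positive definite matrices need not be symmetric.

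**Definition 1.1** *For a map $H$ which is Lipschitz near $x_0$, the set $\partial_BH(x_0)$ consists of all limits of $\nabla H(x_j)$ along differentiability points $x_j\to x_0$. The generalized Jacobian is $\partial H(x_0)=\operatorname{conv}\partial_BH(x_0)$.*

A *P-matrix* is a square matrix with positive principal minors. We use the following facts from [7]. A matrix $Q$ is a P-matrix if and only if each $v\ne0$ has an index with $v^i(Qv)^i>0$. Principal submatrices and Schur complements of P-matrices are P-matrices. For a P-matrix, the linear complementarity problem (LCP)

$$v\ge0,\qquad w=Qv+q\ge0,\qquad\langle v,w\rangle=0\tag{1.1}$$

has a unique solution $v=\sigma(q)$, and $\sigma$ is Lipschitz and positively homogeneous.

Let $\mathcal A\subset\mathbb R^n$ be open, $n\ge1$, and let $F,G:\mathcal A\times\mathbb R^m\to\mathbb R^m$ be continuously differentiable. With $Z(x,y)=y-G(x,y)$, the ICP reads

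$$F(x,y)\ge0,\qquad Z(x,y)\ge0,\qquad\langle F(x,y),Z(x,y)\rangle=0.\tag{1.2}$$

Fix a solution $(x_0,y_0)$ and define, at this point,

$$I=\{i\mid Z^i>0\},\qquad J=\{i\mid F^i>0\},\qquad L=\{i\mid F^i=Z^i=0\},$$

$$\mathcal K=\{d\in\mathbb R^m\mid\nabla_2F_I\,d=0,\ \nabla_2Z_J\,d=0\}.$$

We work with two assumptions, of which the first implies the second.

**(A)** There are weights $\delta_i>0$ such that $\sum_{i\in L}\delta_i(\nabla_2F^id)(\nabla_2Z^id)>0$ for all nonzero $d\in\mathcal K$.

**(SR)** For each nonzero $d\in\mathcal K$ there is an $i\in L$ with $(\nabla_2F^id)(\nabla_2Z^id)>0$.

Condition (SR) is the P-matrix form of strong regularity. We write $D=\operatorname{diag}(\delta_i)$.

*Remark.* The standing assumptions of [12] serve to make $z\mapsto Z(x_0,F^{-1}(x_0,z))$ strongly monotone on $\mathbb R^m_+$; see the proof of Proposition 1.1 there. Then $\langle\nabla_2Fd,\nabla_2Zd\rangle>0$ for all $d\ne0$, so (A) holds with unit weights.

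A *splitting* is a partition $L=L_1\cup L_2$. It determines equations $\psi$ and slacks $\rho$ by

$$(\psi^i,\rho^i)=\begin{cases}(F^i,Z^i)&\text{for }i\in I\cup L_2,\\ (Z^i,F^i)&\text{for }i\in J\cup L_1.\end{cases}$$

Put $P=\nabla_2\psi$ and $T=\nabla_1\psi$. If $Pd=0$, then $d\in\mathcal K$ and all products in (SR) vanish. Thus (SR) makes $P$ nonsingular, and we can define

$$\Xi=-P^{-1}T,\qquad R=\nabla_1\rho_L+\nabla_2\rho_L\,\Xi.\tag{1.3}$$

Here $\Xi$ is the matrix of [12, Thm. 2.1]. We call $R$ the *slack matrix* and set

$$L^*=\{i\in L\mid R^i\ne0\},\qquad L^0=L\setminus L^*,\qquad R_*=R_{L^*}.$$

By the implicit function theorem, the equations $\psi_{I\cup J}(x,y)=0$, $\psi_L(x,y)=v$ define a $C^1$ function $y=\eta(x,v)$ near $(x_0,0)$. Let

$$\varphi(x,v)=\rho_L(x,\eta(x,v)),\qquad N=\nabla_2\eta,\qquad Q=\nabla_2\varphi.$$

Then $\varphi(x_0,0)=0$, $\nabla_1\eta=\Xi$ and $\nabla_1\varphi=R$.

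**Proposition 1.1** *Let (SR) hold. Then $N$ is injective and $Q$ is a P-matrix. Under (A), $DQ$ is positive definite. For $x$ near $x_0$, problem (1.2) has exactly one solution near $y_0$, namely $S(x)=\eta(x,v(x))$, where $v$ is Lipschitz and*

$$v(x)\ge0,\qquad w(x):=\varphi(x,v(x))\ge0,\qquad\langle v(x),w(x)\rangle=0.\tag{1.4}$$

*Moreover,*

$$v(x)=\sigma\big(\varphi(x,v(x))-Qv(x)\big),\qquad v(x_0+h)=\sigma(Rh)+o(\|h\|).\tag{1.5}$$

*Proof.* For $d=Nv$ we have $\nabla_2\psi_{I\cup J}\,d=0$, $\nabla_2\psi_L\,d=v$ and $\nabla_2\rho_L\,d=Qv$. Hence $N$ is injective, $d\in\mathcal K$, and the products in (A) and (SR) equal $v^i(Qv)^i$. This proves the assertions about $Q$.

The slacks with indices in $I\cup J$ stay positive near $(x_0,y_0)$, so (1.2) is locally equivalent to (1.4). The linearization of (1.4) is (1.1), which has a single-valued Lipschitz solution map. By Robinson's theorem ([17, Thm. 2.1]), this implies that (1.4) has a locally unique solution, Lipschitz in $x$. The first identity in (1.5) restates (1.4). The second follows from it because $v$ and $\sigma$ are Lipschitz. □

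**Proposition 1.2** *Let (SR) hold. Then $\partial_BS(x_0)=\Xi+N\partial_Bv(x_0)$, and every $V\in\partial_Bv(x_0)$ satisfies*

$$V^i=0\quad\text{or}\quad(R+QV)^i=0\qquad\text{for each }i\in L.\tag{1.6}$$

*Given any $V$ satisfying (1.6), move each index with $V^i\ne0$ to the other class. The new splitting has the matrix $\Xi+NV$ and the slack matrix $V+R+QV$. In particular, $\partial_Bv(x_0)$ is finite.*

*Proof.* Since $S(x)=\eta(x,v(x))$ and $v(x)=\psi_L(x,S(x))$, the maps $S$ and $v$ have the same differentiability points, and the first identity follows. A nonnegative function has gradient zero at any zero where it is differentiable. So at each differentiability point $\nabla v^i=0$ or $\nabla w^i=0$, and (1.6) follows in the limit.

For $\Xi'=\Xi+NV$, the matrix $T+P\Xi'$ vanishes in the rows $I\cup J$ and equals $V$ in the rows $L$, while $\nabla_1\rho_L+\nabla_2\rho_L\Xi'=R+QV$. Moving an index interchanges $\psi^i$ and $\rho^i$. Together with (1.6), this gives the remaining assertions. □

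## 2 Generalized Jacobians of S

We call a splitting *correct* if $\Xi\in\partial S(x_0)$. For a $C^1$ objective $f$, put $\Theta(x)=f(x,S(x))$. The adjoint equation of [12, Prop. 2.1] returns the vector $\xi=\nabla_1f+\nabla_2f\,\Xi$. We compare these objects with the open set

$$\mathcal O=\{x\text{ near }x_0\mid F^i(x,S(x))>0\text{ for }i\in L_1\cap L^*,\ \ Z^i(x,S(x))>0\text{ for }i\in L_2\cap L^*\}.$$

In the notation of (1.4), $\mathcal O=\{x\mid w_{L^*}(x)>0\}$.

**Theorem 2.1** *Let (A) hold. For every splitting the following statements are equivalent:*

*(a) $x_0\in\operatorname{cl}\mathcal O$;*

*(b) $\Xi\in\partial_BS(x_0)$;*

*(c) $\Xi\in\partial S(x_0)$;*

*(d) $\xi\in\partial\Theta(x_0)$ for every $C^1$ objective $f$.*

*If they hold, $\Xi$ is a vertex of the polytope $\partial S(x_0)$. The equivalence of (a) and (b) requires only (SR).*

*Proof.* (a)⇒(b). As $\mathcal O$ is open, Rademacher's theorem provides differentiability points $x_j\in\mathcal O$ with $x_j\to x_0$ and $\nabla v(x_j)\to V$. On $\mathcal O$ we have $v_{L^*}=0$, so $V_{L^*}=0$. For $i\in L^0$, condition (1.6) says that $V^i=0$ or $(QV)^i=0$. Therefore $(Vk)^i(QVk)^i=0$ for all $i\in L$ and $k\in\mathbb R^n$. Since $Q$ is a P-matrix, $V=0$.

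(b)⇒(a). By the injectivity of $N$, there are differentiability points $x_j\to x_0$ with $\nabla v(x_j)\to0$, and hence $\nabla w(x_j)\to R$. For $i\in L^*$ and large $j$, the nonnegative function $w^i$ has a nonzero gradient at $x_j$. It is therefore positive there, so $x_j\in\mathcal O$.

(b)⇒(c) is trivial. The implication (c)⇒(d) follows from the chain rule $\partial\Theta(x_0)=\nabla_1f+\nabla_2f\,\partial S(x_0)$, which holds for a $C^1$ outer function ([6, Thm. 2.6.6]).

(d)⇒(b). Choose $k\in\mathbb R^n$ outside the kernels of the finitely many nonzero matrices in $\partial_Bv(x_0)$. By (1.6), $\langle D(R+QV)k,Vk\rangle=0$, so

$$\langle DRk,Vk\rangle=-\langle DQVk,Vk\rangle<0\qquad\text{for all }V\in\partial_Bv(x_0)\setminus\{0\}.\tag{2.1}$$

Take $f(x,y)=\langle DRk,\psi_L(x,y)\rangle$. Then $\xi=0$ because $T+P\Xi=0$, and $\Theta(x)=\langle DRk,v(x)\rangle$. If (b) fails, then $0\notin\partial_Bv(x_0)$. By (2.1) and the chain rule, every $\xi'\in\partial\Theta(x_0)$ then satisfies $\xi'k<0$, so (d) fails.

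Finally, if (b) holds, (2.1) shows that $V=0$ is the unique maximizer of a linear function on $\partial v(x_0)$. Hence $\Xi$ is a vertex of $\Xi+N\partial v(x_0)=\partial S(x_0)$. □

The identity in (2.1) is the usual energy identity for derivatives of variational inequalities; cf. [5, Lemma 3.8], where it is used to prove norm convergence.

We next express (a) through derivatives of the data. If $F,G$ are $C^2$, put

$$q(h)=\nabla^2\rho_L(\tilde h,\tilde h)-\nabla_2\rho_L\,P^{-1}\nabla^2\psi(\tilde h,\tilde h),\qquad\tilde h=(h,\Xi h).$$

This is the second derivative of $\varphi(\cdot,0)$ at $x_0$ in the direction $h$. Let $\sigma_0$ be the solution map of the LCP with the matrix $Q_{L^0L^0}$, and define

$$\omega(h)=q_{L^*}(h)+Q_{L^*L^0}\,\sigma_0(q_{L^0}(h)).$$

The map $\omega$ is continuous and homogeneous of degree two. If $R$ has no zero row, it equals $q$.

**Proposition 2.1** *Let (SR) hold. Near $x_0$ one has $\mathcal O=\{x\mid\bar w(x)>0\}$ for a function $\bar w$ satisfying*

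$$\bar w(x_0+h)=R_*h+o(\|h\|).\tag{2.2}$$

*For affine data the remainder vanishes. For $C^2$ data,*

$$\bar w(x_0+h)=R_*h+\tfrac12\omega(h)+o(\|h\|^2).\tag{2.3}$$

*Proof.* Fix $v_{L^*}=0$ and keep only the conditions of (1.4) with indices in $L^0$. Since $Q_{L^0L^0}$ is a P-matrix, this smaller problem has a locally unique Lipschitz solution $\bar v(x)$, for which the analogue of (1.5) holds. Put $\bar w(x)=\varphi_{L^*}(x,\bar v(x))$.

If $x\in\mathcal O$, then $v(x)$ solves the smaller problem. If $\bar w(x)>0$, then $\bar v(x)$ solves (1.4). Local uniqueness gives the description of $\mathcal O$.

Since $R_{L^0}=0$, we have $\bar v(x_0+h)=o(\|h\|)$, and $\bar v=0$ for affine data. This proves (2.2) and the affine case. For $C^2$ data, all second-order terms containing $\bar v$ are $o(\|h\|^2)$, so

$$\varphi(x_0+h,\bar v)=Rh+Q\bar v+\tfrac12q(h)+o(\|h\|^2).$$

The first identity in (1.5) now gives $\bar v_{L^0}=\frac12\sigma_0(q_{L^0}(h))+o(\|h\|^2)$, and (2.3) follows. □

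**Definition 2.1** *A splitting is* certified *if $R_*h>0$ for some $h$, which includes the case $L^*=\emptyset$. It is* excluded *if $Rh\ge0$ implies $h=0$. Otherwise it is* critical.

By (1.5), the hypothesis of [12, Thm. 2.1] on a direction $h$ is equivalent to $Rh>0$. That theorem thus covers the certified splittings with $L^0=\emptyset$.

**Theorem 2.2** *Under (SR), every certified splitting satisfies $\Xi\in\partial_BS(x_0)$, and for affine data no other splitting does. Under (A), moreover:*

*(i) every excluded splitting is incorrect;*

*(ii) every critical splitting is incorrect for the data linearized at $(x_0,y_0)$, and is correct for some quadratic data with the same values and first derivatives at this point.*

*Proof.* If $R_*h>0$, then $x_0+th\in\mathcal O$ for small $t>0$ by (2.2). For affine data, $\mathcal O$ is locally the set $\{x_0+h\mid R_*h>0\}$. Theorem 2.1 gives the first assertion and the first half of (ii).

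Suppose that the splitting is correct and $L^*\ne\emptyset$. Then $x_0\notin\mathcal O$, and there are points

$$x_0+t_jh_j\in\mathcal O,\qquad t_j\downarrow0,\quad\|h_j\|=1,\quad h_j\to h.\tag{2.4}$$

By (2.2), $Rh\ge0$, so the splitting is not excluded. A splitting with $L^*=\emptyset$ is never excluded. This proves (i).

For a critical splitting, choose $h\ne0$ with $Rh\ge0$. In the linearized data, add $\|x-x_0\|^2$ to $\rho^i$ for each $i\in L^*$. Then $\bar w(x_0+th)=tR_*h+t^2\|h\|^2\mathbf 1>0$ for small $t>0$, so the splitting is correct. □

Under (A), therefore, no test based on values and first derivatives at $(x_0,y_0)$ can accept or reject more splittings than Theorem 2.2 does. To decide the critical ones we use parabolic arcs, as in second-order optimality conditions ([1]). Define

$$Y=\{\lambda\ge0\mid R_*^{\mathrm T}\lambda=0,\ \langle\mathbf 1,\lambda\rangle=1\},\qquad\mu=\sup_{\|h\|=1,\ Rh\ge0}\ \inf_{\lambda\in Y}\ \langle\lambda,\omega(h)\rangle,$$

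with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. By Gordan's alternative, $\mu$ is $+\infty$ for certified splittings, $-\infty$ for excluded ones, and finite for critical ones.

**Theorem 2.3** *Let (A) hold and let $F,G$ be $C^2$.*

*(i) A splitting is correct if $\mu>0$ and incorrect if $\mu<0$.*

*(ii) If $\mu\ne0$ for all splittings, then $\partial S(x_0)$ is the polytope whose vertices are exactly the matrices $\Xi$ of the splittings with $\mu>0$.*

*(iii) The hypothesis of (ii) holds for the data $F+\|x-x_0\|^2c$, $G+\|x-x_0\|^2c'$ for all $(c,c')$ outside a closed null subset of $\mathbb R^{2m}$.*

*Proof.* Let $\mu>0$. Choose $h$ with $Rh\ge0$ and $\langle\lambda,\omega(h)\rangle>0$ for all $\lambda\in Y$. There is a $k$ with $R_*k+\omega(h)>0$. Indeed, otherwise we could separate $\omega(h)+R_*\mathbb R^n$ from the open positive orthant and obtain $\lambda\in Y$ with $\langle\lambda,\omega(h)\rangle\le0$. By (2.3),

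$$\bar w(x_0+th+\tfrac12t^2k)=tR_*h+\tfrac12t^2\big(R_*k+\omega(h)\big)+o(t^2)>0$$

for small $t>0$. Hence the splitting is correct.

Conversely, let it be correct. If $L^*=\emptyset$, then $\mu=+\infty$. Otherwise take the sequence (2.4), whose limit satisfies $Rh\ge0$. For each $\lambda\in Y$,

$$0<\langle\lambda,\bar w(x_0+t_jh_j)\rangle=\tfrac12t_j^2\langle\lambda,\omega(h_j)\rangle+o(t_j^2).$$

Thus $\mu\ge0$, and (i) is proved. Assertion (ii) follows from (i), Proposition 1.2 and Theorem 2.1.

The perturbation in (iii) changes neither $R$ nor $Q$. For a critical splitting, $\mu$ is a finite continuous function of $(c,c')$. Adding $\tau\|x-x_0\|^2$ to all $\rho^i$, $i\in L^*$, increases it by exactly $2\tau$. Its zero set is therefore closed and meets each line in this direction at most once. By Fubini's theorem this set is null, and there are only finitely many splittings. □

*Example.* Let $G=0$, $x_0=0$, and

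$$F(x,y)=\big(y^1+x^1+c\,(x^2)^2,\ \ y^2-x^1+c\,(x^2)^2\big).$$

For $L_1=L$ we get $\Xi=0$, the rows of $R$ are $\pm(1,0)$, and $\mu=2c$. By Theorems 2.2 and 2.3, $0\in\partial S(0)$ if and only if $c>0$. The directional derivative $S'(0;\cdot)$ does not depend on $c$. So neither [12, Thm. 2.1] nor lexicographic differentiation detects this vertex.

It remains to ask how many splittings are certified. The functions active at $(x_0,y_0)$ are the $m+|L|$ components of $\psi$ and $\rho_L$. Let $\kappa$ be their number minus the rank of their gradients with respect to $(x,y)$. Block elimination shows that

$$\operatorname{rank}R=|L|-\kappa\qquad\text{for every splitting}.$$

For a subspace $E$, call a linear map $V$ on $E$ a *piece* if it agrees with $\sigma$ on a nonempty relatively open subset of $E$.

**Proposition 2.2** *If $Q$ is a P-matrix and $\dim E=r$, then there are at least $2^r$ pieces. One of them has at least $r$ components that vanish identically.*

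*Proof.* We use induction on $r$, the case $r=0$ being trivial. Let $r\ge1$, and write $v(q),w(q)$ for the solution of (1.1). The complementary cones

$$C_\beta=\{q\mid w^i(q)=0\text{ for }i\in\beta,\ \ v^i(q)=0\text{ for }i\notin\beta\}$$

are generated by the columns of nonsingular matrices, and they cover the whole space. Hence the cones $C_\beta\cap E$ are pointed and polyhedral. Let $\mathcal R$ be the set of nonzero vectors on their extreme rays. It spans $E$ positively.

We claim that there are $q',q''\in\mathcal R$ and an index $i$ with

$$v^i(q')>0,\qquad w^i(q'')>0.\tag{2.5}$$

Otherwise $\mathcal R\subset C_\beta$ for $\beta=\{i\mid v^i(q)>0\text{ for some }q\in\mathcal R\}$. Then the pointed cone $C_\beta$ would contain $E$, which is impossible.

Now fix any $\bar q\in\mathcal R$. Put $\alpha=\{j\mid v^j(\bar q)>0\}$ and $\gamma=\{j\mid v^j(\bar q)=w^j(\bar q)=0\}$. For $q$ near $\bar q$, the solution vanishes outside $\alpha\cup\gamma$, and $v_\alpha=-Q_{\alpha\alpha}^{-1}(q_\alpha+Q_{\alpha\gamma}v_\gamma)$. The vector $v_\gamma$ solves the LCP with the data

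$$Q'=Q_{\gamma\gamma}-Q_{\gamma\alpha}Q_{\alpha\alpha}^{-1}Q_{\alpha\gamma},\qquad\Lambda q=q_\gamma-Q_{\gamma\alpha}Q_{\alpha\alpha}^{-1}q_\alpha.$$

Here $Q'$ is a P-matrix and $\Lambda\bar q=0$.

If $d\in E$ and $\Lambda d=0$, the solutions at $\bar q\pm td$ have, for small $t$, the same zero components as the solution at $\bar q$. These two points thus lie in every $C_\beta\cap E$ containing $\bar q$. Extremality gives $d\in\mathbb R\bar q$. Hence $\dim\Lambda E=r-1$.

By induction, the pair $(Q',\Lambda E)$ has at least $2^{r-1}$ pieces, one of them with $r-1$ zero components. By homogeneity, each is valid on open sets arbitrarily close to the origin. Pulling them back by $\Lambda$, we obtain $2^{r-1}$ distinct pieces of $(Q,E)$, valid on open sets arbitrarily close to $\bar q$. One of these has $r-1$ zero components with indices in $\gamma$.

Apply this at both points in (2.5). The linear function $q\mapsto(q+QVq)^i$ vanishes for the pieces obtained at $q'$, and does not vanish for those obtained at $q''$. The two families are therefore disjoint, which gives $2^r$ pieces. Finally, all pieces obtained at $q''$ have $V^i=0$, and $i$ does not belong to the set $\gamma$ of that point. This supplies the $r$-th zero component. □

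For diagonal $Q$, the count is the classical bound for hyperplane arrangements, which is applied to minimum maps in [9]. An induction over two disjoint faces is used for polytopes in [2].

**Theorem 2.4** *Let (SR) hold. Then at least $2^{|L|-\kappa}$ splittings are certified and have pairwise different matrices. Every splitting can be turned into a certified one by moving at most $\kappa$ indices. For all $0\le\kappa<|L|$ both bounds are sharp, even under (A) and with "correct" in place of "certified".*

*Proof.* Start from any splitting and apply Proposition 2.2 to the range of $R$, which has dimension $r=|L|-\kappa$. We obtain $2^r$ different matrices $V$, each satisfying $\sigma(Rh)=Vh$ on a nonempty open set $U$.

On $U$ the vectors $Vh$ and $(R+QV)h$ are nonnegative and complementary. Hence (1.6) holds, and every nonzero row of $V+R+QV$ is positive on $U$. By Proposition 1.2, moving the indices with $V^i\ne0$ gives a certified splitting with the matrix $\Xi+NV$. These matrices differ because $N$ is injective. One $V$ has at most $|L|-r=\kappa$ nonzero rows, which proves the second assertion.

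For sharpness, let $1\le r\le m$, $n=r$, $G=0$, $x_0=0$, and

$$F^i=y^i-x^i\quad(i\le r),\qquad F^i=y^i-\varepsilon(2y^1-x^1)\quad(i>r).$$

For small $\varepsilon>0$, (A) holds, $|L|=m$ and $\kappa=m-r$. For $i>r$ we have $S^i(x)=\varepsilon|x^1|$ and $F^i(x,S(x))\equiv0$. If such an index lies in $L_1$, then $R^i=\pm\varepsilon e_1^{\mathrm T}\ne0$, so $\mathcal O=\emptyset$. By Theorem 2.1, a correct splitting has all these indices in $L_2$. Hence at most $2^r$ splittings are correct, and the splitting $L_1=L$ needs $\kappa$ moves. □

## 3 The numerical test and its limits

### 3.1 Testing and finding a splitting

We assume exact arithmetic and exact knowledge of $I,J,L$. The rows of the slack matrix come from $|L|$ adjoint equations with a common matrix:

$$P^{\mathrm T}p_i=-(\nabla_2\rho^i)^{\mathrm T},\qquad R^i=\nabla_1\rho^i+p_i^{\mathrm T}T.$$

The splitting is certified if and only if the linear system

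$$R_*h\ge\mathbf 1\tag{3.1}$$

is solvable.

**Proposition 3.1** *Under (SR), an element of $\partial_BS(x_0)$ can be found by testing (3.1) for at most $\sum_{j=0}^{\kappa}\binom{|L|}{j}$ splittings. If splittings are drawn independently and uniformly, the expected number of tests is at most $2^\kappa$. Under (A), for rational affine data and rational $(x_0,y_0)$, correctness of a given splitting is decidable in polynomial time.*

*Proof.* For the first bound, test all splittings within $\kappa$ moves of a fixed one and use Theorem 2.4. By the same theorem, a random splitting is certified with probability at least $2^{-\kappa}$. In the affine case, Theorems 2.1 and 2.2 show that correctness is equivalent to the linear feasibility problem (3.1). □

In the discretized packaging problem of [12] one has $\nabla_2F=A$ and $\nabla_2Z=\mathrm{Id}+kA$, where $A$ is the positive definite stiffness matrix and $k\ge0$. So (A) holds there.

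*Remark.* Without a bound on $\kappa$, finding any element of $\partial S(x_0)$ is at least as hard as solving a positive definite LCP. Let $z$ solve such an LCP with the data $(M,q)$. Take $n=1$, $G=0$, $y=(y^1,y^2,u,u')$ and

$$F=(y^1-x,\ \ y^2+x,\ \ Mu+y^1q,\ \ Mu'+y^2q).$$

Then (A) holds with small weights on $u,u'$, and $S(x)=(x^+,x^-,x^+z,x^-z)$. In every element of $\partial S(0)$, the last two blocks differ by $z$.

### 3.2 Problems without monotonicity

It is natural to ask whether (SR) suffices in all of Theorem 2.1. We show that it does not. Hardness results are known for subdifferentials of explicitly given piecewise affine functions ([3, 20]). They do not settle this question, because a triangular P-matrix satisfies (A). Our construction uses a variant of the cyclic P-matrix known from the study of pivoting methods ([13]).

Consider the data

$$F(x,y)=Qy+Bx,\qquad G=0,\qquad(x_0,y_0)=(0,0),\qquad L_1=L.\tag{3.2}$$

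Here $\Xi=0$ and $R=B$, and (SR) means that $Q$ is a P-matrix.

**Theorem 3.1** *Fix $\delta>0$. It is NP-hard to decide whether $\Xi\in\partial S(0)$ for rational data (3.2), even if $Q$ is known to be a P-matrix with unit diagonal for which $Q+\delta\,\mathrm{Id}$ is positive definite. This class contains problems with $\Xi\in\partial S(0)\setminus\partial_BS(0)$.*

*Proof.* We reduce from 3-SAT, for formulas with at least one clause. Choose a rational $a$ and a positive integer $K$ such that

$$2<a<\min\{3,2+2\delta\},\qquad\theta:=\frac1{K(a+1)(a-2)}\le1,$$

and put $\nu=3K+1$.

*Step 1: cells.* With indices modulo 3, define $(Au)^p=u^p+au^{p+1}$ and $c_p=e_p+4e_{p+1}+5e_{p+2}$. The principal minors of $A$ are $1$ and $1+a^3$. The least eigenvalue of its symmetric part is $1-a/2>-\delta$.

A *cell* with input $g\in\mathbb R$ and offset $d\in\mathbb R^3_+$ is an unknown $u\in\mathbb R^3$ whose components of $F$ are $Au-g\mathbf 1+d$. Substitution verifies the following three regimes.

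(C1) If $g\le0$, then $u=0$.

(C2) If $g>0$ and $d=0$, then $u=g\mathbf 1/(1+a)$.

(C3) If $g=5\tau$ and $d=\tau c_p$ with $\tau>0$, then $u=\tau((4-a)e_p+e_{p+1})$, and the remaining slack is $a(4-a)\tau>0$. In this regime $\partial u/\partial g=(1-a)e_p+e_{p+1}$.

The three derivatives in (C3) add up to $(2-a)\mathbf 1$, which has the sign opposite to the derivative in (C2).

*Step 2: the problem.* We form $\nu$ blocks. The parameter $x$ consists of a scalar $t$ and, for each block $j$, of a scalar $g_j$ and one coordinate for each Boolean variable. For a literal $\ell$, let $g_{j\ell}$ be the coordinate of its variable in block $j$, with a minus sign if $\ell$ is negated.

Block $j$ contains a scalar unknown $s_j$, a cell $u_j$ with input $g_j$, and for each literal a cell $u_{j\ell}$ with input $g_{j\ell}$. All cells in this block have the offset

$$d_j=\varepsilon\sum_{i\ne j}s_i\,c_{p(i,j)}.$$

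Here, for fixed $j$, the index $p(i,j)$ takes each of its three values $K$ times. There are also scalar unknowns $z_0$ and $z_{jC}$, one of the latter for each block $j$ and clause $C$. With $\bar s=\nu^{-1}\sum_is_i$, the components of $F$ belonging to $s_j$, $z_0$ and $z_{jC}$ are, respectively,

$$s_j+\varepsilon\Big(g_j-\tfrac23(1+a)\langle\mathbf 1,u_j\rangle+\sum_{i\ne j}s_i\Big),\qquad z_0-t,\qquad z_{jC}+t+\varepsilon\beta_{jC},$$

where

$$\beta_{jC}=\bar s-s_j+\sum_{\ell\in C}\langle\mathbf 1,u_{j\ell}\rangle.$$

Thus $Q=Q_0+\varepsilon Q_1$. The matrix $Q_0$ is block diagonal with blocks $A$ and $1$. The matrix $Q_1$ has zero diagonal and polynomially bounded norm. The inverses of all principal submatrices of $Q_0$ are bounded in norm by a constant $\Gamma$ depending only on $a$. Choose a rational $\varepsilon\in(0,\frac12]$ of polynomial length with

$$\varepsilon\|Q_1\|<\min\{1/\Gamma,\ \delta+1-a/2\}.$$

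No principal minor vanishes on the segment from $Q_0$ to $Q$, so $Q$ is a P-matrix. It has unit diagonal, and $Q+\delta\,\mathrm{Id}$ is positive definite. The map $S$ is defined on the whole space and is positively homogeneous. Hence all its Jacobians belong to $\partial_BS(0)$.

*Step 3: unsatisfiable formulas.* The cells and the $s_j$ form a closed subsystem which does not involve $t$. Moreover, $z_0=t^+$ and $z_{jC}=(t+\varepsilon\beta_{jC})^-$.

Given $x$, choose $j$ with the largest $s_j$. Declare a Boolean variable true if its coordinate in block $j$ is positive. Some clause $C$ is violated, so $g_{j\ell}\le0$ for all $\ell\in C$. By (C1), $\beta_{jC}\le0$.

At a differentiability point of $S$ we have $t\ne0$. There the function $z_0-\sum_{j,C}z_{jC}$ has a partial derivative of at least $1$ with respect to $t$: all its terms are nondecreasing, and either $t>0$ or $t+\varepsilon\beta_{jC}<0$ for the pair just found. Consequently $0\notin\partial S(0)$.

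*Step 4: satisfiable formulas.* Fix a satisfying assignment. We construct a random differentiability point $x$ at which the expected Jacobian is zero. Choose independently a uniformly distributed block $i$, a uniformly distributed sign $\chi$, and two bits $b,b'$ which equal $1$ with probabilities $\theta/2$ and $\theta$. Set

$$t=-\frac{\varepsilon^2}{2\nu},\qquad g_i=\chi,\qquad g_j=5\varepsilon^2b\quad(j\ne i).$$

For each true literal $\ell$, set $g_{i\ell}=1$ and $g_{j\ell}=5\varepsilon^2b'$ for $j\ne i$. This determines $x$.

We claim that the solution has $s_i=\varepsilon$, $s_j=0$ for $j\ne i$, and $z_0=z_{jC}=0$. With these values, $d_i=0$ and $d_j=\varepsilon^2c_{p(i,j)}>0$. So the cells of block $i$ are in regime (C1) or (C2), and the other cells are in regime (C1) or (C3). All cells are strictly complementary. The remaining components of $F$ are as follows.

- The component of $s_i$ vanishes.
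- For $j\ne i$, the component of $s_j$ is at least $\varepsilon(\varepsilon-\varepsilon^2)>0$, because $(1+a)(5-a)\le9$.
- The component of $z_0$ equals $-t>0$.
- The component of $z_{jC}$ is positive, because $\beta_{jC}\ge\varepsilon/\nu$. For $j=i$ this uses a true literal of $C$, which contributes $3/(1+a)>\varepsilon$.

By uniqueness the claim holds. The solution is strictly complementary, so $S$ is linear near $x$.

We now average its Jacobian. The rows of $z_0$, $z_{jC}$ and the cells of false literals are zero. Near $x$ we have $s_i=\varepsilon\chi g_i$, while the other $s_j$ vanish. Averaging over $\chi$ therefore annihilates the rows of all $s_j$ and all contributions of the offsets. It remains to consider the derivative of each cell with respect to its own input. For a cell $u_{j\ell}$ of a true literal its mean is

$$\frac1\nu\cdot\frac{\mathbf 1}{1+a}+\frac{K\theta}{\nu}(2-a)\mathbf 1=0.$$

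For $u_j$ both terms are halved. Thus the expected Jacobian vanishes, and $0\in\partial S(0)$.

Steps 3 and 4 prove NP-hardness. Finally, the rows of $B$ belonging to $z_0$ and $z_{jC}$ are nonzero and opposite. The splitting is therefore not certified, and $0\notin\partial_BS(0)$ by Theorem 2.2. □

## Conclusion

Under (A), a splitting yields a Clarke subgradient for every objective exactly when the slacks with nonzero rows in $R$ are simultaneously positive at points arbitrarily close to $x_0$. One linear system extracts all that first derivatives can guarantee. The suggestion in [12] to change the splitting by trial can thus be made rigorous: each trial can be tested, and a certified splitting is never more than $\kappa$ moves away.

Some cases are not covered. If $\mu=0$, Theorem 2.1 remains exact, but Theorem 2.3 does not decide it. We have not treated P-matrices which are only positive semidefinite, the case lying between Proposition 3.1 and Theorem 3.1. The tests also presuppose that $L$ and the zero rows of $R$ are known exactly.

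## References

[1] A. Ben-Tal. Second-order and related extremality conditions in nonlinear programming. *J. Optim. Theory Appl.*, 31:143–165, 1980.

[2] G. Blind and R. Blind. Convex polytopes without triangular faces. *Israel J. Math.*, 71:129–134, 1990.

[3] J. Bolte, R. Boustany, E. Pauwels, and B. Pesquet-Popescu. On the complexity of nonsmooth automatic differentiation. arXiv:2206.01730, 2022.

[4] J. Bolte, E. Pauwels, and A. Silveti-Falls. Differentiating nonsmooth solutions to parametric monotone inclusion problems. arXiv:2212.07844, 2022.

[5] C. Christof and G. Wachsmuth. Energy space Newton differentiability for solution maps of unilateral and bilateral obstacle problems. arXiv:2308.15289, 2023.

[6] F. H. Clarke. *Optimization and nonsmooth analysis.* J. Wiley & Sons, New York, 1983.

[7] R. W. Cottle, J. S. Pang, and R. E. Stone. *The linear complementarity problem.* Academic Press, Boston, 1992.

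[8] S. Dempe and S. Vogel. The generalized Jacobian of the optimal solution in parametric optimization. *Optimization*, 50:387–405, 2001.

[9] J.-P. Dussault, J. Ch. Gilbert, and B. Plaquevent-Jourdain. On the B-differential of the componentwise minimum of two affine vector functions. *Math. Prog. Comput.*, 17, 2025.

[10] H. Gfrerer, M. Kočvara, and J. V. Outrata. On the role of semismoothness in the implicit programming approach to selected nonsmooth optimization problems. arXiv:2412.05953, 2024.

[11] K. A. Khan and P. I. Barton. A vector forward mode of automatic differentiation for generalized derivative evaluation. *Optim. Methods Softw.*, 30:1185–1212, 2015.

[12] M. Kočvara and J. V. Outrata. On optimization of systems governed by implicit complementarity problems. *Numer. Funct. Anal. Optim.*, 15:869–887, 1994.

[13] W. D. Morris, Jr. Randomized pivot algorithms for P-matrix linear complementarity problems. *Math. Prog.*, 92:285–296, 2002.

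[14] Yu. Nesterov. Lexicographic differentiation of nonsmooth functions. *Math. Prog.*, 104:669–700, 2005.

[15] J. V. Outrata, M. Kočvara, and J. Zowe. *Nonsmooth approach to optimization problems with equilibrium constraints.* Kluwer, Dordrecht, 1998.

[16] J. S. Pang and D. Ralph. Piecewise smoothness, local invertibility, and parametric analysis of normal maps. *Math. Oper. Res.*, 21:401–426, 1996.

[17] S. M. Robinson. Strongly regular generalized equations. *Math. Oper. Res.*, 5:43–62, 1980.

[18] S. Scholtes. *Introduction to piecewise differentiable equations.* Springer, New York, 2012.

[19] P. Stechlinski, K. A. Khan, and P. I. Barton. Generalized sensitivity analysis of nonlinear programs. *SIAM J. Optimization*, 28:272–301, 2018.

[20] L. Tian and A. M.-C. So. Testing approximate stationarity concepts for piecewise affine functions. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*, 2025.
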